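# FedTight: How Much Local Steps Can Help under Bounded Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps are the main way to save communication in federated learning. Their gradients are biased for the global objective $F$, and the usual assumption bounds the mean squared bias by $\zeta^2+b^2\|\nabla F\|^2$. The best error attainable under this assumption has been open for smooth convex problems, even with $b=0$ and exact gradients. Let $H$ be the smoothness, $B$ the distance to a minimizer and $R$ the number of rounds. For $b=0$ and for all $b\ge32$, we show that heterogeneity adds
$$\min\Big\{\frac{HB^2}{R^2},\frac{\zeta B}{R}\Big\}+\frac{HB^2}{R^2}e^{-\Theta(R/b)}$$
to the homogeneous min-max rate, which is known up to a logarithmic factor. This holds for every number of local steps and every noise level. Our algorithm, FedTight, corrects the bias with a penalized loss and then repeatedly shrinks the region that contains a good solution. The matching lower bounds hold for all randomized algorithms.

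## 1 Introduction

In federated learning (McMahan et al., 2017), $M$ machines minimize $F=\frac1M\sum_mF_m$. They communicate $R$ times. Between communications, machine $m$ computes $K$ stochastic gradients of its own objective $F_m$. These gradients are plentiful, but they are biased estimates of $\nabla F$. The standard way to limit the bias is **bounded gradient dissimilarity** (Karimireddy et al., 2020):
$$\frac1M\sum_{m=1}^M\|\nabla F_m(x)-\nabla F(x)\|^2\le\zeta^2+b^2\|\nabla F(x)\|^2\quad\text{for all }x.\tag{1}$$
The case $b=0$ underlies many analyses of Local SGD, and the case $\zeta=0$ is the kind of dissimilarity used for FedProx (Li et al., 2020). Two basic questions about (1) have remained open:

- **At what level of dissimilarity do local steps stop being useful?**
- **Below that level, what is the smallest achievable error?**

Woodworth et al. (2021) determined the min-max error when all machines have the same objective. The regime of small but nonzero heterogeneity was left open by Woodworth et al. (2020). Hou et al. (2022) narrowed it, but a polynomial gap remained, as Table 1 shows. For $b>0$, the FedAvg bound of Karimireddy et al. (2020) has a term of order $(1+b^2)HB^2/R$, however large $K$ is.

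**Table 1.** Error for $b=0$, exact gradients and large $K$. Constants and logarithms are omitted.

| Result | Error |
|---|---|
| Accelerated minibatch SGD | $HB^2/R^2$ |
| Local SGD (Woodworth et al., 2020) | $(H\zeta^2B^4)^{1/3}/R^{2/3}$ |
| FedChain (Hou et al., 2022) | $\min\{HB^2/R^2,\ \sqrt{H\zeta B^3}/R\}$ |
| Lower bound for restricted algorithms (Hou et al., 2022) | $\min\{HB^2/R^2,\ \zeta B/R^{5/2}\}$ |
| **This paper, upper and lower bound** | $\min\{HB^2/R^2,\ \zeta B/R\}$ |

We answer both questions through three results.

- The absolute bias $\zeta$ costs only $\zeta B/R$. A single-loop method, **LocalPen**, attains this together with the optimal dependence on $K$.
- The relative bias $b$ costs an error that decays like $e^{-\Theta(R/b)}$, with no strong convexity. This is attained by a multi-stage method, **FedTight**.
- No randomized algorithm can improve either term. Together with the homogeneous lower bound, this gives the min-max error jointly in all parameters.

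## 2 Related Work

Woodworth et al. (2020) and Patel et al. (2024) prove lower bounds for zero-respecting algorithms when dissimilarity is bounded only at the optimum. Patel et al. show that accelerated minibatch SGD is optimal in that class, even if the machines share a minimizer. Their results do not determine the rate under (1). Bounded Hessian dissimilarity (Arjevani and Shamir, 2015; Kovalev et al., 2022) and interpolation (Novoselov et al., 2026) are different assumptions from ours.

The exponent $1/R$ is known for nonsmooth Lipschitz losses (Arjevani and Shamir, 2015; Lan et al., 2020). Our losses need not be Lipschitz. We show that the dissimilarity takes the place of the Lipschitz constant, and that its relative part is much cheaper than its absolute part.

Our algorithms use several known devices. The penalized loss is that of elastic averaging (Zhang et al., 2015) and personalized learning (Hanzely et al., 2020). Gorbunov et al. (2019) combine such penalties with gradient sliding. With exact gradients, a guarantee like our Proposition 1(a) also follows from accelerated sliding (Lan and Ouyang, 2022). LocalPen obtains it with noise, by inserting multiplier updates into the accelerated method of Lan (2012). Geometrically growing proximal weights appear in Allen-Zhu (2018), and FedChain also ends with a minibatch phase. The main new ingredient is Lemma 1, which turns the penalized loss into a guarantee that can be iterated.

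Our lower bound splits a chain by parity, following Arjevani and Shamir (2015). Its links decay geometrically and share a solution, as in Patel et al. (2024). It is hidden by a random rotation with slack, following Woodworth and Srebro (2016). We recast these ideas as a feasibility problem, which lets us verify (1) everywhere and allow queries of any norm.

## 3 Preliminaries and Notations

Throughout, $M\ge2$, $K,R\ge1$, $H,B>0$ and $\sigma,\zeta,b\ge0$. Norms are Euclidean, and $\lesssim$ hides universal constants. We read $e^{-kR/b}$ as $0$ when $b=0$.

**Definition 1 (instance).** Each $F_m:\mathbb R^d\to\mathbb R$ is convex with an $H$-Lipschitz gradient, and (1) holds. The average $F$ attains its minimum $F_*$ at a point of norm at most $B$. On a query $x$, the oracle of machine $m$ uses fresh independent randomness to return $g$ with $\mathbb Eg=\nabla F_m(x)$ and $\mathbb E\|g-\nabla F_m(x)\|^2\le\sigma^2$.

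**Definition 2 (algorithm).** In each of $R$ rounds, every machine makes $K$ sequential queries to its own oracle. A query may depend on a shared random seed, on all answers from earlier rounds, and on that machine's earlier answers in the current round. The output $\hat x$ may depend on the seed and all answers.

**Definition 3 (min-max error).** We set
$$\mathrm{Err}=\sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathbb EF(\hat x)-F_*.$$

We rely on one published lower bound. Define
$$\Psi_\ell=\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{HB^2}{\ell R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}.$$
By Theorem 1 of Woodworth et al. (2021), in sufficiently high dimension every algorithm has an instance with $F_1=\dots=F_M$ on which
$$\mathbb EF(\hat x)-F_*\gtrsim\Psi_{\log^2M}.\tag{2}$$

For a tuple $\mathbf x=(x^1,\dots,x^M)$, write $\bar x=\frac1M\sum_mx^m$ and $\mathbf x^\perp=(x^m-\bar x)_m$. Tuples carry the inner product $\frac1M\sum_m\langle x^m,y^m\rangle$. We identify a vector with the corresponding constant tuple. The **penalized loss** and the **Moreau envelope** are
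$$P_\nu(\mathbf x)=\frac1M\sum_mF_m(x^m)+\frac\nu2\|\mathbf x^\perp\|^2,\qquad V_\alpha(c)=\min_u\big\{F(u)+\alpha\|u-c\|^2\big\}.$$
The inequality $V_\alpha(c)\le F_*+\varepsilon$ implies that an $\varepsilon$-optimal point lies within distance $\sqrt{\varepsilon/\alpha}$ of $c$. A larger $\alpha$ therefore confines the search to a smaller region.

## 4 Main Results

The following theorem is proved in Appendix E from the results of this section.

**Theorem 1.** *Let*
$$\Phi_k=\min\Big\{\frac{HB^2}{R^2},\frac{\zeta B}{R}\Big\}+\frac{HB^2}{R^2}e^{-kR/b}.$$
*If $b=0$ or $b\ge32$, then*
$$\Psi_{\log^2M}+\Phi_{64}\ \lesssim\ \mathrm{Err}\ \lesssim\ \Psi_1+\Phi_{1/13}.$$
*If $0<b<32$, the lower bound holds without its exponential term, and the upper bound holds with $\max\{b,1\}$ in place of $b$.*

**Remark.** Take $\sigma=0$, with $b=0$ or $b\ge32$. Local steps improve the minibatch rate $HB^2/R^2$ by a large factor exactly when $K\gg1$, $\zeta\ll HB/R$ and $b\ll R$. The earlier upper bounds in Table 1 require $\zeta\ll HB/R^2$. With $\Gamma=\sqrt{HB^2/\varepsilon}$, the optimal number of rounds for error $\varepsilon$ is
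$$\Theta\Big(1+\frac\Gamma K+\min\Big\{\Gamma,\frac{\zeta B}\varepsilon\Big\}+b\log\Big(1+\frac\Gamma b\Big)\Big).$$
The last term is $0$ for $b=0$. It arises because the solution of $xe^x=y$ has order $\log(1+y)$.

**Remark.** Apart from constants, two gaps remain. The factor $\log^2M$ is inherited from the homogeneous problem. It affects only one noise term and is irrelevant when $\sigma\le\zeta\sqrt{K/R}$. For $0<b<32$ the exponential term is unmatched, but it is dominated by $HB^2/(KR)^2$ once $R$ exceeds a constant multiple of $\log K$.

### 4.1 LocalPen: Correcting Absolute Bias by a Penalized Loss

The penalized loss evaluates each local objective at a different point. Our first lemma converts it into a statement about $F$. The proof is in Appendix A.

**Lemma 1.** *Let $\nu,\alpha>0$ satisfy $2b^2\alpha\le\nu$. For every tuple $\mathbf x$,*
$$V_\alpha(\bar x)\le P_\nu(\mathbf x)+\frac{\zeta^2}{2\nu}.$$
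*If $b=0$, the same bound holds for $F(\bar x)$.*

Thus $\zeta$ causes an additive error, while $b$ only limits how tightly a good point is localized.

To make $P_\nu$ small we use an accelerated recursion with a correction term $h_t$. Let $A_t=t(t+1)/2$ and $x_0=z_0=c$. With $g_t$ a stochastic gradient at $y_t$, the recursion is
$$y_t=\frac{A_{t-1}x_{t-1}+tz_{t-1}}{A_t},\qquad z_t=z_{t-1}-\frac t\beta(g_t+h_t),\qquad x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t}.\tag{3}$$

> **Algorithm 1: LocalPen$(c,\alpha,R)$**
>
> 1. Set $T=KR$, $\beta=\alpha T^2/2$, $\nu=\alpha R^2/2$, $\gamma=\alpha A_T$ and $\eta=\nu/A_T$.
> 2. Set $c_0=x_0^m=z_0^m=c$ and $\lambda_0^m=0$ for all $m$.
> 3. For $r=1,\dots,R$, let $I_r=\{(r-1)K+1,\dots,rK\}$ and $W_r=\sum_{t\in I_r}t$, and do the following.
>    - Machine $m$ runs (3) for $t\in I_r$ with its own oracle and $h_t^m=\lambda_{r-1}^m+\frac\gamma{W_r}(z_t^m-c_{r-1})$.
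>    - It sends $w_r^m=\frac1{W_r}\sum_{t\in I_r}tz_t^m$ and receives $c_r=\bar w_r$.
>    - It sets $\lambda_r^m=\lambda_{r-1}^m+\eta W_r(w_r^m-c_r)$.
> 4. Return $\bar x_T=\frac1{A_T}\sum_rW_rc_r$.

The equation for $z_t^m$ is linear with a positive scalar coefficient, so it is solved in closed form. Local iterates are never reset, and acceleration continues through all $KR$ steps.

We write **MiniBatch**$(c,\alpha,R)$ for $R$ steps of (3) on $F$, one per round, with $h_t=0$, $\beta=\alpha R^2$ and output $x_R$. Here $g_t$ is the average of all $MK$ answers at $y_t$. Both methods are analyzed in Appendix B.

**Proposition 1.** *(a) If $\alpha K^2R^2\ge8H$, then LocalPen satisfies*
$$\mathbb EP_\nu(\mathbf x_T)\le V_\alpha(c)+\frac{4\sigma^2}{\alpha KR}.$$
*(b) If $\alpha R^2\ge4H$, then MiniBatch satisfies*
$$\mathbb EF(x_R)\le V_\alpha(c)+\frac{2\sigma^2}{\alpha MKR}.$$

### 4.2 FedTight: Correcting Relative Bias by Repeated Localization

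By Lemma 1 and Proposition 1, LocalPen turns a bound on $V_\alpha$ at its input into a bound on $V_{\alpha'}$ at its output, where $\alpha'=\alpha R^2/(4b^2)$. So $8b$ rounds multiply $\alpha$ by 16. FedTight repeats this step and then finishes with MiniBatch.

> **Algorithm 2: FedTight**
>
> **If $b=0$:** return LocalPen$(0,\alpha,R)$ with $\alpha=\frac{8H}{K^2R^2}+\frac{\zeta}{BR}+\frac{\sigma}{B\sqrt{KR}}$.
>
> **If $b\ge1$:**
> 1. Set $J=\lfloor R/(36b)\rfloor$, $R_j=\lceil\max\{2^{-j}R/8,\,8b\}\rceil$ and $c^{(0)}=0$.
> 2. Set $\alpha_j=16^j\alpha_0$, where $\alpha_0=\frac{512H}{K^2R^2}+\frac{\zeta}{BR}+\frac{\sigma}{B\sqrt{KR}}+\frac{16^{1-J}H}{R^2}$.
> 3. For $j=0,\dots,J-1$, set $c^{(j+1)}=\text{LocalPen}(c^{(j)},\alpha_j,R_j)$.
> 4. Return MiniBatch$(c^{(J)},\alpha_J,R')$ with $R'=R-\sum_{j<J}R_j$.

**Theorem 2.** *If $b=0$ or $b\ge1$, FedTight uses $R$ rounds and satisfies*
$$\mathbb EF(\hat x)-F_*\le512\frac{HB^2}{K^2R^2}+42\frac{\sigma B}{\sqrt{KR}}+87\frac{\zeta B}R+256\frac{HB^2}{R^2}e^{-R/(13b)}.$$

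The proof is in Appendix C.

**Remark.** The first two terms are the optimal rate for $KR$ sequential unbiased gradients of $F$. The last two are the entire price of the bias. Because the region shrinks geometrically, the errors of the stages are summable and no logarithm is lost.

### 4.3 Lower Bounds: Hiding the Intersection of Two Convex Sets

In our hard instances, each machine measures the distance to one of two convex sets. The sets intersect, but each round reveals only one more of their constraints. The proof is in Appendix D.

**Theorem 3.** *Let $d$ be sufficiently large, and let the oracles return exact values and gradients. For every algorithm the following hold.*

*(a) There is an instance with $\|\nabla F_m(x)-\nabla F_{m'}(x)\|\le\zeta$ for all $x,m,m'$ on which*
$$\mathbb EF(\hat x)-F_*\ge\frac1{3072}\min\Big\{\frac{HB^2}{R^2},\frac{\zeta B}R\Big\}.$$

*(b) If $b\ge32$, there is an instance satisfying (1) with $\zeta=0$ on which*
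$$\mathbb EF(\hat x)-F_*\ge\frac{HB^2}{3072R^2}e^{-64R/b}.$$

**Remark.** Part (a) bounds the dissimilarity of every pair of machines, while Theorem 2 needs only the mean square. These two common versions of the assumption therefore have the same rate.

## 5 Conclusions and Future Work

We have determined the cost of bounded gradient dissimilarity in smooth convex federated learning. Its absolute part costs $\zeta B/R$, its relative part costs $(HB^2/R^2)e^{-\Theta(R/b)}$, and the better of FedTight and accelerated minibatch SGD is optimal up to the gaps noted after Theorem 1. We leave open the $\log^2M$ factor of the homogeneous problem and the exact exponential term for $0<b<32$. Lemma 1 uses convexity of every $F_m$, so the case where only $F$ is convex needs a different argument.

## Appendix A: Proof of Lemma 1

For any $u$, convexity gives $F_m(u)\le F_m(x^m)+\langle\nabla F_m(u),u-x^m\rangle$. Average over $m$ and use $\sum_m(\bar x-x^m)=0$:
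$$F(u)\le\frac1M\sum_mF_m(x^m)+\langle\nabla F(u),u-\bar x\rangle+\frac1M\sum_m\langle\nabla F_m(u)-\nabla F(u),\bar x-x^m\rangle.$$
Applying Young's inequality and (1) to the last sum gives
$$F(u)\le P_\nu(\mathbf x)+\langle\nabla F(u),u-\bar x\rangle+\frac{\zeta^2+b^2\|\nabla F(u)\|^2}{2\nu}.\tag{4}$$
For $b=0$, taking $u=\bar x$ proves the claim about $F(\bar x)$.

In general, let $u$ attain $V_\alpha(\bar x)$, so that $\nabla F(u)=2\alpha(\bar x-u)$. Since $2b^2\alpha\le\nu$,
$$\langle\nabla F(u),u-\bar x\rangle+\frac{b^2\|\nabla F(u)\|^2}{2\nu}=\Big(-2\alpha+\frac{2b^2\alpha^2}\nu\Big)\|u-\bar x\|^2\le-\alpha\|u-\bar x\|^2.$$
Substituting into (4) gives $F(u)+\alpha\|u-\bar x\|^2\le P_\nu(\mathbf x)+\zeta^2/(2\nu)$. ∎

## Appendix B: Proof of Proposition 1

We first analyze (3) with arbitrary corrections. In both of our applications the iterates are square integrable, because gradients are Lipschitz and the noise has finite variance.

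**Lemma 2.** *Let $f$ be convex and $H$-smooth, and let $\beta\ge4H$. Run (3), where, given the past, $g_t$ has mean $\nabla f(y_t)$ and variance at most $s^2$. The corrections $h_t$ are square integrable and may depend on the past and on $g_t$. Then for every fixed $u$,*
$$\mathbb E\Big[A_T\big(f(x_T)-f(u)\big)+\sum_{t=1}^Tt\langle h_t,z_t-u\rangle\Big]\le\frac\beta2\|c-u\|^2+\frac{s^2T^3}\beta.$$

*Proof.* Let $\Delta_t=z_t-z_{t-1}$ and $\xi_t=g_t-\nabla f(y_t)$. From (3),
$$A_t(x_t-y_t)=t\Delta_t=A_{t-1}(x_{t-1}-y_t)+t(z_t-y_t).$$
We use smoothness with $t^2\le2A_t$, and then convexity at $y_t$:
$$\begin{aligned}A_tf(x_t)&\le A_tf(y_t)+A_t\langle\nabla f(y_t),x_t-y_t\rangle+H\|\Delta_t\|^2\\&\le A_{t-1}f(x_{t-1})+tf(u)+t\langle\nabla f(y_t),z_t-u\rangle+H\|\Delta_t\|^2.\end{aligned}$$
The update of $z_t$ gives
$$t\langle\nabla f(y_t)+h_t,z_t-u\rangle=\frac\beta2\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|\Delta_t\|^2\big)-t\langle\xi_t,\Delta_t\rangle-t\langle\xi_t,z_{t-1}-u\rangle.$$
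The last term has mean zero. Since $\beta\ge4H$,
$$\Big(H-\frac\beta2\Big)\|\Delta_t\|^2-t\langle\xi_t,\Delta_t\rangle\le\frac{t^2\|\xi_t\|^2}\beta.$$
Combine the last three displays, take expectations and sum over $t$, using $A_0=0$. ∎

**Part (b).** Apply Lemma 2 with $f=F$, $T=R$, $h_t=0$ and $s^2=\sigma^2/(MK)$. Divide by $A_R\ge R^2/2$ and minimize over $u$.

**Part (a).** Here $\beta=\alpha T^2/2\ge4H$. Apply Lemma 2 on every machine and average. With $Q=\sum_tt\langle\mathbf h_t,\mathbf z_t-u\rangle$, we get
$$\mathbb E\Big[A_T\Big(\frac1M\sum_mF_m(x_T^m)-F(u)\Big)+Q\Big]\le\frac\beta2\|c-u\|^2+\frac{\sigma^2T^3}\beta.\tag{5}$$

We bound $Q$ from below on every sample path. The components of $\boldsymbol\lambda_r$ sum to zero, and the map $\mathbf z\mapsto\langle\mathbf z-c_{r-1},\mathbf z-u\rangle$ is convex. Jensen's inequality with weights $t/W_r$ therefore gives
$$\begin{aligned}\sum_{t\in I_r}t\langle\mathbf h_t,\mathbf z_t-u\rangle&\ge W_r\langle\boldsymbol\lambda_{r-1},\mathbf w_r^\perp\rangle+\gamma\langle\mathbf w_r-c_{r-1},\mathbf w_r-u\rangle\\&=W_r\langle\boldsymbol\lambda_{r-1},\mathbf w_r^\perp\rangle+\gamma\|\mathbf w_r^\perp\|^2+\gamma\langle c_r-c_{r-1},c_r-u\rangle.\end{aligned}$$
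Since $W_r\le K(T+1)=2A_T/R$, we have $\eta W_r^2/2\le2\nu A_T/R^2=\gamma$. Together with $\boldsymbol\lambda_r=\boldsymbol\lambda_{r-1}+\eta W_r\mathbf w_r^\perp$, this yields
$$W_r\langle\boldsymbol\lambda_{r-1},\mathbf w_r^\perp\rangle+\gamma\|\mathbf w_r^\perp\|^2\ge\frac{\|\boldsymbol\lambda_r\|^2-\|\boldsymbol\lambda_{r-1}\|^2}{2\eta}.$$
Also $\langle c_r-c_{r-1},c_r-u\rangle\ge\frac12(\|c_r-u\|^2-\|c_{r-1}-u\|^2)$.

Both bounds telescope over $r$. Moreover $A_T\mathbf x_T=\sum_rW_r\mathbf w_r$, so $\boldsymbol\lambda_R=\nu\mathbf x_T^\perp$. Hence
$$Q\ge A_T\frac\nu2\|\mathbf x_T^\perp\|^2-\frac\gamma2\|c-u\|^2.$$
Insert this into (5) and divide by $A_T\ge T^2/2$:
$$\mathbb EP_\nu(\mathbf x_T)\le F(u)+\frac{\beta+\gamma}{2A_T}\|c-u\|^2+\frac{2\sigma^2T}\beta\le F(u)+\alpha\|c-u\|^2+\frac{4\sigma^2}{\alpha T}.$$
Minimizing over $u$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

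For every $\alpha>0$ we have $V_\alpha(0)\le F_*+\alpha B^2$.

**The case $b=0$.** Lemma 1 and Proposition 1(a) give
$$\mathbb EF(\hat x)-F_*\le\alpha B^2+\frac{\zeta^2}{\alpha R^2}+\frac{4\sigma^2}{\alpha KR}\le\frac{8HB^2}{K^2R^2}+\frac{2\zeta B}R+\frac{5\sigma B}{\sqrt{KR}}.$$

**The case $b\ge1$.** Since $R_j\le2^{-j}R/8+9b$, the local stages use at most $R/4+9bJ\le R/2$ rounds. Thus $R'\ge R/2$.

Stage $j$ satisfies the hypothesis of Proposition 1(a), because
$$\alpha_jK^2R_j^2\ge4^j\alpha_0K^2R^2/64\ge8H.$$
Its penalty is $\nu_j=\alpha_jR_j^2/2\ge32b^2\alpha_j=2b^2\alpha_{j+1}$, so Lemma 1 applies with $\alpha_{j+1}$. Apply both results conditionally on the earlier stages and take expectations:
$$\begin{aligned}\mathbb EV_{\alpha_{j+1}}(c^{(j+1)})-\mathbb EV_{\alpha_j}(c^{(j)})&\le\frac{\zeta^2}{\alpha_jR_j^2}+\frac{4\sigma^2}{\alpha_jKR_j}\\&\le\frac{64}{4^j}\cdot\frac{\zeta B}R+\frac{32}{8^j}\cdot\frac{\sigma B}{\sqrt{KR}}.\end{aligned}$$
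The second line uses $R_j\ge2^{-j}R/8$ and the definition of $\alpha_0$.

In the final stage, $\alpha_J(R')^2\ge16^J\alpha_0R^2/4\ge4H$. Proposition 1(b) gives
$$\mathbb EF(\hat x)\le\mathbb EV_{\alpha_J}(c^{(J)})+\frac{4\sigma B}{\sqrt{KR}}.$$
Adding these inequalities,
$$\mathbb EF(\hat x)-F_*\le\alpha_0B^2+86\frac{\zeta B}R+41\frac{\sigma B}{\sqrt{KR}}.$$
Finally, substitute $\alpha_0$ and use $16^{1-J}\le256\cdot16^{-R/(36b)}\le256e^{-R/(13b)}$. ∎

## Appendix D: Proof of Theorem 3

### D.1 The Instance

Fix $q\in[1/2,1]$ and $L\in(0,\infty]$, to be chosen later. Set
$$N=R+1,\qquad a=\frac B{2\sqrt N},\qquad\delta=\frac{q^Ra}{2N}.$$
Let $v_1,\dots,v_N$ be a uniformly random orthonormal system in $\mathbb R^d$. Define
$$e_1(x)=a-\langle v_1,x\rangle,\qquad e_i(x)=q\langle v_{i-1},x\rangle-\langle v_i,x\rangle-\delta\quad(2\le i\le N).$$
For $p\in\{0,1\}$, let
$$S_p=\{x:\|x\|\le B,\ e_i(x)\le0\text{ for all }i\equiv p\ (\mathrm{mod}\ 2)\}.$$
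Write $\Pi_p$ for the projection onto $S_p$, and $\rho_p(x)=\|x-\Pi_px\|$. A machine whose index has parity $p$ receives
$$F_m(x)=\phi(\rho_p(x)),\qquad\phi(s)=\int_0^s\min\{Ht,L\}\,dt\ge\tfrac12\min\{Hs^2,Ls\}.$$
Each parity contains at least a third of the machines.

For finite $L$ we have $F_m(x)=\min_y\{L\rho_p(y)+\frac H2\|x-y\|^2\}$. For $L=\infty$ we have $F_m=\frac H2\rho_p^2$. In both cases $F_m$ is the Moreau envelope of a convex function, so it is convex and $H$-smooth. Its gradient has norm at most $L$. Its value and gradient at $x$ are determined by $x$ and $\Pi_px$.

The point $x^\circ=a\sum_iq^{i-1}v_i$ lies in $S_0\cap S_1$ and has norm at most $B/2$. It is therefore a minimizer, and $F_*=0$.

Let $e_+(x)\in\mathbb R^N$ collect the positive parts of the $e_i(x)$. For $i\equiv p$ we have $e_i(x)\le\langle\nabla e_i,x-\Pi_px\rangle$. The vectors $\nabla e_i$ of one parity are orthogonal and have squared norm at most 2. By Bessel's inequality,
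$$\|e_+(x)\|^2\le2\big(\rho_0(x)^2+\rho_1(x)^2\big).\tag{6}$$

### D.2 Each Round Reveals One Direction

**Lemma 3.** *If $d\ge N+8(MKRN+1)B^2/\delta^2$, then every algorithm satisfies*
$$\mathbb EF(\hat x)\ge\frac16\,\phi\Big(\frac{q^RB}{16R}\Big),$$
*where the expectation is also over $v_1,\dots,v_N$.*

*Proof.* Let $S_p^r\supseteq S_p$ be obtained by dropping the constraints $e_i\le0$ with $i>r$. Consider an auxiliary run of the algorithm in which the answers in round $r$ are computed from $S_p^r$ in place of $S_p$. By induction, all answers through round $r$ of this run are functions of the seed and $v_1,\dots,v_r$.

Fix a machine of parity $p$ in round $r$, and let $j\in\{r-1,r\}$ have parity $p$. The set $S_p^r$ depends only on $v_1,\dots,v_j$. So each query $x$ of this machine in this round is a function of the seed and $v_1,\dots,v_j$. The same holds for its projection $y$ onto $S_p^r$, and $\|y\|\le B$.

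Given these variables, each $v_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension $d-j\ge d-N$. By Chebyshev's inequality,
$$\Pr\big(|\langle v_i,y\rangle|>\delta/2\big)\le\frac{4B^2}{(d-N)\delta^2}.$$
The auxiliary output $\hat x$ depends only on the seed and $v_1,\dots,v_R$. Hence the same bound holds for the event that $\|\hat x\|\le2B$ and $|\langle v_N,\hat x\rangle|>\delta$. There are at most $MKRN+1$ events in total, so with probability at least $1/2$ none occurs. Assume this from now on.

Every constraint dropped from $S_p$ in round $r$ has index $i\ge j+2$. It involves only $v_{i-1}$ and $v_i$, so $e_i(y)\le\delta/2+\delta/2-\delta=0$. Thus $y\in S_p$, and $y=\Pi_px$. Every auxiliary answer is therefore the true answer to its query. By induction over the queries, the true and auxiliary runs coincide.

If $\|\hat x\|\le2B$, telescoping gives
$$\sqrt N\,\|e_+(\hat x)\|\ge\sum_{i=1}^Nq^{N-i}e_i(\hat x)\ge q^Ra-\langle v_N,\hat x\rangle-(N-1)\delta\ge\frac{q^Ra}2.$$
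By (6), $\max_p\rho_p(\hat x)\ge q^RB/(8N)\ge q^RB/(16R)$. If $\|\hat x\|>2B$, both distances exceed $B$ and the same bound holds. So with probability at least $1/2$, at least a third of the machines have loss at least $\phi(q^RB/(16R))$. ∎

For each algorithm, some fixed choice of $v_1,\dots,v_N$ satisfies the bound of Lemma 3.

### D.3 Proof of Part (a)

The case $\zeta=0$ is trivial. Otherwise take $q=1$ and $L=\zeta/2$. Any two local gradients differ by at most $\zeta$, so (1) holds for every $b$. Lemma 3 gives error at least
$$\frac1{12}\min\Big\{\frac{HB^2}{256R^2},\frac{\zeta B}{32R}\Big\}.\qquad∎$$

### D.4 Proof of Part (b)

Take $q=1-16/b\ge1/2$ and $L=\infty$. Since $q\ge e^{-32/b}$, Lemma 3 gives the stated error. It remains to verify (1) with $\zeta=0$. We do this by showing that the two sets are linearly regular in the sense of Bauschke and Borwein (1996).

Fix $x$ and let $D^2=\rho_0(x)^2+\rho_1(x)^2$. Define
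$$\tau_0=0,\qquad\tau_i=q\tau_{i-1}+\max\{e_i(x),0\},\qquad y=x+\sum_i\tau_iv_i.$$
Then $e_i(y)=e_i(x)+q\tau_{i-1}-\tau_i\le0$ for every $i$. Also $\|\tau\|\le q\|\tau\|+\|e_+(x)\|$, so (6) gives $\|\tau\|\le\sqrt2D/(1-q)$.

Next we move $y$ into the ball. Let $s=\max\{\|y\|-B,0\}$. Since $\|x\|\le B+D$, we have $s\le\|\tau\|+D$. Put
$$\theta=\frac s{s+B/2},\qquad y'=(1-\theta)y+\theta x^\circ.$$
Then $\|y'\|\le(1-\theta)(B+s)+\theta B/2=B$, so $y'\in S_0\cap S_1$. Furthermore $\|y-y'\|\le\theta(s+3B/2)\le3s$. Therefore
$$\|x-y'\|\le4\|\tau\|+3D\le\frac{9D}{1-q}.$$

Let $\bar\rho^2$ be the average of $\rho_p(x)^2$ over the machines, so that $D\le\sqrt3\,\bar\rho$. We have $\nabla F_m(x)=H(x-\Pi_px)$. The projection inequality gives $\langle x-\Pi_px,x-y'\rangle\ge\rho_p(x)^2$. Averaging over machines,
$$H\bar\rho^2\le\langle\nabla F(x),x-y'\rangle\le\frac{9\sqrt3}{1-q}\,\bar\rho\,\|\nabla F(x)\|\le b\,\bar\rho\,\|\nabla F(x)\|.$$
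It follows that
$$\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\frac1M\sum_m\|\nabla F_m(x)\|^2=H^2\bar\rho^2\le b^2\|\nabla F(x)\|^2.\qquad∎$$

## Appendix E: Proof of Theorem 1

**Lower bound.** The instances in (2) and Theorem 3(a) satisfy Definition 1 for every $b$. Those in Theorem 3(b) do so when $b\ge32$. Thus $\mathrm{Err}$ is at least the largest of the applicable bounds, and hence at least a third of their sum.

**Upper bound.** Condition (1) weakens as $b$ grows, so we may assume $b=0$ or $b\ge1$. We use the first of the following cases that applies.

1. If $\sigma B/\sqrt{MKR}\ge HB^2$, output $0$. Its error is at most $HB^2/2\le\Psi_1$.
2. If $\max\{\zeta B/R,\ \sigma B/\sqrt{KR}\}\ge HB^2/R^2$, run MiniBatch$(0,\alpha,R)$ with $\alpha=4H/R^2+\sigma/(B\sqrt{MKR})$. By Proposition 1(b), its error is at most $4HB^2/R^2+3\sigma B/\sqrt{MKR}\lesssim\Psi_1+\Phi_{1/13}$.
3. Otherwise run FedTight. Each of the four terms in Theorem 2 is then a constant multiple of a term of $\Psi_1+\Phi_{1/13}$. ∎
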